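# A Short Analysis of Randomized Load Balancing with Stochastic Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Sauerwald showed that, in a balancing circuit with independent, exponentially concentrated initial loads, the load difference of two nodes is governed by the $\ell_2$-distance between two columns of the $t$-step matrix. We give a short, self-contained proof, using one exponential moment for the upper bound and one fourth moment for the lower bound. Their bound on the $t$-step probabilities of a Markov chain follows from one telescoping sum. Neither the Berry–Esseen theorem nor evolving sets are needed.

For a fixed input distribution, which is the setting of their theorem, we recover both inequalities with the original constants. One factor $\kappa$ must be read as $1/\kappa$ unless the network is large. If the distribution varies with the network, the lower bound still holds with a probability depending only on the concentration parameter, but we show that the value $1/16$ can fail.

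## 1 Introduction

A parallel network works efficiently only if its jobs are spread evenly over the processors. Iterative load balancing achieves this without central control: processors are the nodes of a graph, and adjacent nodes repeatedly even out their loads. Progress is measured by the *discrepancy*, the largest load difference between two nodes.

**Load Balancing Models.** In a *balancing circuit*, a fixed list of $d$ matchings is executed in every round, and matched nodes share their load. With divisible load, a round is multiplication by a doubly stochastic *round matrix* $\mathbf M$. With indivisible tokens, a fair coin decides which node receives a leftover token. The resulting rounding errors were bounded by Sauerwald and Sun [11], following work of Rabani, Sinclair and Wanka [10]. See [2] for recent progress.

**Worst-Case and Average-Case Inputs.** On a cycle with $n$ nodes, an adversarial input can keep most of its discrepancy for $\Omega(n^2)$ rounds. Cai and Sauerwald [3] showed that random inputs of the following kind behave much better.

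**Definition 1.1 ([3]).** A distribution $D$ on the non-negative integers, with mean $\mu$ and variance $\sigma^2$, is *exponentially concentrated* with parameter $\kappa>0$ if $X\sim D$ satisfies
$$\mathbb P[|X-\mu|\ge\delta\sigma]\le e^{-\kappa\delta}\qquad\text{for all }\delta>0.$$
In the *average case*, the initial loads are independent samples from such a $D$.

**Our Results.** Throughout, $n\ge2$, $t\ge1$, and the union of the matchings is connected, as in [3]. Let $x^{(t)}$ be the load vector after $t$ rounds. For nodes $u,v$, write
$$Z:=x^{(t)}_u-x^{(t)}_v,\qquad a:=\mathbf M^t_{\cdot,u}-\mathbf M^t_{\cdot,v},\qquad K:=\mathbb E[(X-\mu)^4]/\sigma^4 .$$
Our goal is the main theorem of [3] (Theorem 1.2 there), which we state with explicit ranges for the parameters.

**Theorem 1.2.** *Consider any balancing circuit in the average case, any nodes $u,v$ and any round $t$.*

*(i) For every $\delta>0$,*
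$$\mathbb P\Big[|Z|\ge \delta\sqrt{128}\,\kappa^{-1}\sigma\log n\cdot\|a\|_2+\sqrt{48\log n}\Big]\le 2e^{-\delta^2}+2n^{-2}.$$
*If $\log n\ge\kappa^{-4}$, this also holds with $\kappa$ in place of $\kappa^{-1}$.*

*(ii) Let $\sigma>1$, so that the threshold below is defined. Then*
$$\mathbb P\Big[|Z|\ge \frac{\sigma}{2\sqrt{2\log_2\sigma}}\,\|a\|_2-\sqrt{48\log n}\Big]\ge\frac1{16}\tag{1.1}$$
*under any one of the following conditions:*

- *(a) $t\ge\sigma^4/(\log_2\sigma)^2$, which covers every fixed $D$ with $t=\omega(1)$;*
- *(b) $\sigma\ge2$ and $K\le12$;*
- *(c) $\sigma\ge2$ and $t\|a\|_2^2\ge2K$.*

In [3], the upper bound is printed with $\kappa$, while the proof yields $\kappa^{-1}$. Part (i) covers both. The lower bound is stated there for fixed $D$ and $t=\omega(1)$, which is case (a).

In case (a), however, the threshold is negative. The lower bound is informative when $\sigma$ grows with $n$, and cases (b) and (c) allow this. Case (b) covers, in every round, the uniform, binomial, Poisson and geometric distributions with $\sigma\ge2$, since all of these have $K\le9+\sigma^{-2}$. For varying $D$, the condition $t=\omega(1)$ alone does not imply (1.1), even with constant $\kappa$ (Section 5).

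The proof of (1.1) in [3] sorts the entries of $a$ into dyadic buckets and applies the Berry–Esseen theorem to one of them. It is easier to prove the following estimates directly, by the classical moment methods of Bernstein and of Paley and Zygmund [9]. Put $\rho:=\|a\|_4^4/\|a\|_2^4\in[0,1]$, with $\rho:=0$ if $a=0$.

**Theorem 1.3.** *Consider any balancing circuit in the average case, any nodes $u,v$ and any round $t$. For all $z,r>0$ and $0<\theta<1$,*
$$\mathbb P\big[|Z|\ge 2z\kappa^{-1}\sigma\|a\|_2+r\big]\le 2e^{1/2-z}+2e^{-r^2/2},\tag{1.2}$$
$$\mathbb P\big[|Z|\ge\theta\sigma\|a\|_2-r\big]\ge\frac{(1-\theta^2)^2}{3+(K-3)\rho}\,\big(1-2e^{-r^2/2}\big).\tag{1.3}$$
*In particular, $|Z|\ge\frac12\sigma\|a\|_2-2$ with probability at least $\kappa^4/60$.*

So for constant $\kappa$, the scale of $|Z|$ is $\sigma\|a\|_2$, up to constant factors and an additive constant.

To bound $\|a\|_2$ on arbitrary graphs, one needs the $t$-step probabilities of a non-reversible chain. Cai and Sauerwald use the evolving sets of Morris and Peres [7], as does Montenegro [6] for related bounds. Another route bounds the one-step decrease of an $\ell_2$-norm in terms of its current value and solves the resulting recursion. Elboim, Peres and Peretz [4] do this for divisible random loads averaged at Poisson times. Sauerwald and Zanetti [12] do it for lazy walks on dynamic graphs, and then pass from $\ell_2$ to $\ell_\infty$ by time reversal. Our proof of the next theorem bounds the entries directly, with no recursion to solve.

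**Theorem 1.4.** *Let $\mathbf P$ be a transition matrix on a finite set $\Omega$, $|\Omega|\ge2$, with a positive stationary distribution $\pi$. Suppose that $\gamma>0$ satisfies*
$$\sum_x\pi_x\,\mathbf P(x,A)\,\mathbf P(x,A^c)\ge\gamma\,\pi_{\min}\qquad\text{for all }\varnothing\ne A\subsetneq\Omega.\tag{1.4}$$
*Then for all states $x,y$ and all $t\ge1$,*
$$|\mathbf P^t_{x,y}-\pi_y|\le\operatorname{disc}(\mathbf P^t_{\cdot,y})\le\frac{\pi_y}{\pi_{\min}}\sqrt{\frac8{\gamma t}} .$$
*If $\mathbf P$ is irreducible, with smallest positive off-diagonal entry $\alpha$ and smallest diagonal entry $\beta>0$, one may take $\gamma=\alpha\beta$.*

Since $\alpha\le1-\beta$, this implies the bound $\big(\frac{\pi_{\max}}{\pi_{\min}}\big)^{3/2}\frac{2}{\beta^{1/2}\alpha}\sqrt{\frac{1-\beta+\alpha}{\alpha t}}$ of [3, Theorem 1.3]. Together, Theorems 1.3 and 1.4 give the universal discrepancy bounds.

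**Theorem 1.5.** *Consider any balancing circuit in the average case and any round $t$. With probability at least $1-3/n$,*
$$\operatorname{disc}(x^{(t)})\le17\kappa^{-1}\sigma\log n\cdot\min\{t^{-1/4},\lambda(\mathbf M)^{t/2}\}+\sqrt{6\log n}.$$

This contains [3, Theorems 1.4 and 1.5]. Those results have $(\log n)^{3/2}$ in place of $\log n$. The first also assumes $d=O(1)$, and the second has the exponent $t/4$.

Section 3 proves the general bounds and Section 4 the universal ones. Section 5 discusses the constant $1/16$. We do not revisit the computations for particular topologies in [3].

## 2 Notation and Background

Logarithms are natural unless a base is shown. We write $e_w$ for a unit column vector, $\operatorname{disc}(g):=\max g-\min g$, $s_+:=\max\{s,0\}$ and $\mathbf P(x,A):=\sum_{y\in A}\mathbf P_{x,y}$. Load vectors are row vectors.

**Balancing Circuits.** For an edge $\{p,q\}$, let $\mathbf B$ be the symmetric, doubly stochastic matrix that replaces coordinates $p$ and $q$ by their mean. For every vector $h$,
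$$\|h\|_2^2-\|\mathbf Bh\|_2^2=\tfrac12\big(h(p)-h(q)\big)^2.\tag{2.1}$$
The edges of a matching are disjoint, so they can be processed one at a time. The round matrix $\mathbf M$ is the product, in order of execution, of the edge matrices of all $d$ matchings.

As in [3], $\lambda(\mathbf M)$ is the second largest absolute eigenvalue of $\mathbf M$ if $\mathbf M$ is symmetric, and of $\mathbf M\mathbf M^T$ otherwise. In both cases $\mathbf M$ preserves the space of vectors with coordinate sum zero, and has operator norm at most $\lambda(\mathbf M)^{1/2}$ there.

**The Discrete Case.** Processing $\{p,q\}$ changes an integer load vector $y$ to
$$y\mathbf B+\tfrac{\varepsilon}{2}(e_p-e_q)^T.\tag{2.2}$$
Here $\varepsilon=0$ if the two loads have an even sum. Otherwise $\varepsilon$ is a fresh uniform sign.

**The Average Case.** Put $Y_w:=x^{(0)}_w-\mu$ and $b:=\sigma/\kappa$. We use Definition 1.1 only through the moment bounds
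$$\mathbb E|Y_w|^k\le\int_0^\infty ks^{k-1}e^{-s/b}\,ds=k!\,b^k\qquad(k\ge2).\tag{2.3}$$
A constant prefactor in the tail bound would therefore only change $\kappa$. The cases $k=2,4$ give $\kappa^2\le2$ and $\max\{3,K\}\le24/\kappa^4$.

The entries of $a$ sum to zero. Hence the load difference without rounding is
$$S:=x^{(0)}a=\sum_w a_wY_w .$$

## 3 Proof of the General Bounds (Theorems 1.2 and 1.3)

We first compare $Z$ with $S$. The argument is that of Sauerwald and Sun [11, Section 3], applied edge by edge to the vector $e_u-e_v$.

**Lemma 3.1.** *Conditionally on any initial load vector, $\mathbb P[|Z-S|\ge r]\le2e^{-r^2/2}$ for all $r>0$.*

*Proof.* Write $\mathbf M^t=\mathbf B_1\cdots\mathbf B_m$, where $\mathbf B_j$ belongs to the edge $\{p_j,q_j\}$. Let $y_j$ be the load vector after $j$ edges. Define the deterministic quantities
$$h_j:=\mathbf B_{j+1}\cdots\mathbf B_m(e_u-e_v),\qquad c_j:=\tfrac12\big(h_j(p_j)-h_j(q_j)\big).$$
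Then $y_0h_0=S$ and $y_mh_m=Z$. By (2.2), $y_jh_j-y_{j-1}h_{j-1}=\varepsilon_jc_j$. So $(y_jh_j)_j$ is a martingale with increments bounded by $|c_j|$. By (2.1),
$$2\sum_jc_j^2=\sum_j\big(\|h_j\|_2^2-\|h_{j-1}\|_2^2\big)\le\|h_m\|_2^2\le2 .$$
Azuma's inequality (Theorem A.1) gives the claim. ∎

If $a=0$, then $S=0$, so (1.2) follows from Lemma 3.1 and all the lower bounds are trivial. In Sections 3.1 and 3.2 we assume $a\ne0$.

### 3.1 Proof of Theorem 1.3 (Upper Bound)

For $|\eta|b\le1/2$, the identity $\mathbb EY_w=0$ and (2.3) give
$$\mathbb E e^{\eta Y_w}\le1+\sum_{k\ge2}(|\eta|b)^k\le e^{2\eta^2b^2}.$$
Take $\eta=\pm a_w/(2b\|a\|_2)$ and multiply over $w$. By independence,
$$\mathbb E\exp\Big(\pm\frac{S}{2b\|a\|_2}\Big)\le e^{1/2}.$$
Markov's inequality yields $\mathbb P[|S|\ge2zb\|a\|_2]\le2e^{1/2-z}$. With Lemma 3.1, this proves (1.2). ∎

### 3.2 Proof of Theorem 1.3 (Lower Bound)

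The $Y_w$ are independent and centred, so $\mathbb ES^2=\sigma^2\|a\|_2^2$ and
$$\mathbb ES^4=K\sigma^4\sum_wa_w^4+3\sigma^4\sum_{w\ne w'}a_w^2a_{w'}^2=\big(3+(K-3)\rho\big)\,(\mathbb ES^2)^2.\tag{3.1}$$
The Paley–Zygmund inequality (Theorem A.2), applied to $S^2$, gives
$$\mathbb P\big[|S|\ge\theta\sigma\|a\|_2\big]\ge\frac{(1-\theta^2)^2}{3+(K-3)\rho}.$$
This event depends only on $x^{(0)}$, so Lemma 3.1 yields (1.3).

For the last claim, take $\theta=1/2$ and $r=2$. The denominator is at most $\max\{3,K\}\le24/\kappa^4$, and $\frac9{16}(1-2e^{-2})>\frac25$. ∎

### 3.3 Proof of Theorem 1.2

It remains to substitute parameters. Take $r=\sqrt{48\log n}$, so that $e^{-r^2/2}=n^{-24}$.

*Part (i).* We may assume $\delta^2\ge\log2$, since otherwise the claimed bound exceeds $1$. Then $\delta\sqrt{\log n}>1/2$. The two versions of the threshold correspond to $z=\sqrt{32}\,\delta\log n$ and $z=\sqrt{32}\,\kappa^2\delta\log n$ in (1.2). In both cases $z\ge4\delta\sqrt{\log n}$, using $n\ge2$ in the first and $\log n\ge\kappa^{-4}$ in the second. Hence
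$$z-\tfrac12\ge3\delta\sqrt{\log n}\ge\min\{\delta^2,9\log n\}.$$
The right-hand side of (1.2) is thus at most $2e^{-\delta^2}+2n^{-9}+2n^{-24}\le2e^{-\delta^2}+2n^{-2}$.

*Part (ii).* Put $\theta=(8\log_2\sigma)^{-1/2}$. If $\sigma\ge2$ and $(K-3)\rho\le9$, the right-hand side of (1.3) is at least
$$\frac{(7/8)^2}{12}\,(1-2^{-23})>\frac1{16}.$$
This settles (b).

The other two cases use the bounds $\|a\|_\infty\le4/\sqrt t$ and $\|a\|_2^2\le8/\sqrt t$ of Lemma 4.1, whose proof is independent of this section. In case (c), we have $K\rho\le K\|a\|_\infty^2/\|a\|_2^2\le8$, so the same estimate applies. In case (a), we have $\theta\sigma\|a\|_2\le\sigma t^{-1/4}/\sqrt{\log_2\sigma}\le1<r$, so the event in (1.1) is certain. ∎

## 4 Proof of the Universal Bounds (Theorems 1.4 and 1.5)

We first apply Theorem 1.4 to balancing circuits, and then prove it.

### 4.1 Proof of Theorem 1.5

**Lemma 4.1.** *For every balancing circuit, $\|a\|_\infty\le4/\sqrt t$ and $\|a\|_2^2\le\min\{8/\sqrt t,\;2\lambda(\mathbf M)^t\}$.*

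*Proof.* Let $\mathbf P=\mathbf M^T$, which is also a product of edge matrices, and let $\pi$ be uniform. If $f$ is the indicator vector of a non-empty proper subset $A$, then
$$\sum_x\mathbf P(x,A)\mathbf P(x,A^c)=\sum_x(\mathbf Pf)(x)\big(1-(\mathbf Pf)(x)\big)=\|f\|_2^2-\|\mathbf Pf\|_2^2 .$$
Apply the edge matrices to $f$ one at a time. Nothing changes until the first edge between $A$ and $A^c$, which exists by connectivity. By (2.1), that edge lowers the squared norm by $1/2$, and no later edge raises it. So (1.4) holds with $\gamma=1/2$.

By Theorem 1.4, every row of $\mathbf M^t$ has discrepancy at most $4/\sqrt t$. Thus $\|a\|_\infty\le4/\sqrt t$, and $\|a\|_2^2\le\|a\|_1\|a\|_\infty\le8/\sqrt t$. Finally, $a=\mathbf M^t(e_u-e_v)$ and $e_u-e_v$ has coordinate sum zero, so $\|a\|_2^2\le2\lambda(\mathbf M)^t$. ∎

*Proof of Theorem 1.5.* Use (1.2) with $z=3\log n$ and $r=\sqrt{6\log n}$. Each of the fewer than $n^2/2$ pairs fails with probability at most $6n^{-3}$. Now insert Lemma 4.1 and use $6\sqrt8<17$. ∎

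### 4.2 Proof of Theorem 1.4

We track the mass lying above a level $\ell$. As a function of $\ell$, this is the Legendre dual of the curve of Lovász and Simonovits [5]. The cut weights in (1.4), the squared gaps between sorted values, and the first-crossing argument of Lemma 4.1 appear in the variance analysis of Nedić, Olshevsky, Ozdaglar and Tsitsiklis [8]. Large entries are counted as in [11, Lemma 2.5] and [4, Lemma 2.1]. The step that shortens the proof is to integrate over one window of levels, chosen from the *final* vector. Every earlier step then loses at least the same amount.

*Proof.* Let $g_s:=\mathbf P^se_y$. Then $g_s\ge0$ and $\sum_x\pi_xg_s(x)=\pi_y$. In particular, $\pi_y$ lies between $\min g_t$ and $\max g_t$, which gives the first inequality.

Let $L:=\frac12\operatorname{disc}(g_t)$, which we may assume is positive. Define
$$J:=(\min g_t+L,\ \max g_t),\qquad \Phi_s:=\int_J\sum_x\pi_x\,(g_s(x)-\ell)_+\,d\ell .$$
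The interval $J$ has length $L$ and lies above $L$. Hence $0\le\Phi_s\le L\pi_y$.

Fix $s<t$. Multiplication by $\mathbf P$ takes averages, so $\min g_s\le\min g_t$ and $\max g_s\ge\max g_t$. At most $N:=\pi_y/(\pi_{\min}L)$ entries of $g_s$ exceed $L$, and the largest of them lies outside $J$. Therefore the entries of $g_s$ cut $J$ into at most $N$ open intervals.

Let $(\ell_1,\ell_2)$ be one of these intervals. The set $A:=\{x:g_s(x)\ge\ell_2\}$ and its complement $\{x:g_s(x)\le\ell_1\}$ are both non-empty. For $\ell\in(\ell_1,\ell_2)$, write
$$g_{s+1}-\ell=\varphi-\psi,\qquad\text{where }\ \varphi:=\mathbf P\big[(g_s-\ell)_+\big],\quad\psi:=\mathbf P\big[(\ell-g_s)_+\big].$$
We have $(\varphi-\psi)_+=\varphi-\min\{\varphi,\psi\}$, and $\varphi$ has the same $\pi$-average as $(g_s-\ell)_+$. So the integrand of $\Phi_s-\Phi_{s+1}$ equals
$$\sum_x\pi_x\min\{\varphi(x),\psi(x)\}\ \ge\ \sum_x\pi_x\min\big\{\mathbf P(x,A)(\ell_2-\ell),\ \mathbf P(x,A^c)(\ell-\ell_1)\big\}.$$
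As a function of $\ell$, the last minimum forms a triangle with base $\ell_2-\ell_1$ and height $\mathbf P(x,A)\mathbf P(x,A^c)(\ell_2-\ell_1)$. By (1.4), the interval contributes at least $\frac12\gamma\pi_{\min}(\ell_2-\ell_1)^2$.

The lengths of the intervals sum to $L$, so Cauchy–Schwarz gives
$$\Phi_s-\Phi_{s+1}\ge\frac{\gamma\pi_{\min}}2\cdot\frac{L^2}N=\frac{\gamma\pi_{\min}^2L^3}{2\pi_y}.$$
Summing over $s<t$ yields $t\gamma\pi_{\min}^2L^3/(2\pi_y)\le L\pi_y$. This is the claimed bound on $2L$.

Finally, if $\mathbf P$ is irreducible, every non-empty proper subset $A$ contains a state $x$ with $\mathbf P(x,A^c)\ge\alpha$. This state also has $\mathbf P(x,A)\ge\beta$, so (1.4) holds with $\gamma=\alpha\beta$. ∎

## 5 Discussion

The proofs are complete. We close with two remarks on (1.1) when $D$ depends on $n$ and $\kappa$ stays constant.

**The Condition $t=\omega(1)$ Is Not Enough.** Take a path $u,u',v',v$, and attach a path through the other $n-4$ nodes at $u'$. Let the first two matchings cover the attached path. Let the third be $\{u'v'\}$ and the fourth $\{uu',vv'\}$. Then $\mathbf M(e_u-e_v)=\frac12(e_u-e_v)$, so $a=2^{-t}(e_u-e_v)$.

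Let $D$ take the values $0,n^2,2n^2$ with probabilities $0.005,\,0.99,\,0.005$. Then $\sigma=n^2/10$, and Definition 1.1 holds with $\kappa=0.4$ because $0.01<e^{-4}$. For $t=\lfloor\log_2n\rfloor$, the threshold in (1.1) is $\Omega(n/\sqrt{\log n})$. But $S=0$ with probability at least $0.98$, so Lemma 3.1 gives
$$\mathbb P[|Z|\ge4]\le0.02+2e^{-8}<\tfrac1{16}.$$
The argument in [3] infers from $\|a\|_\infty=o(1)$ that the heaviest bucket has $\omega(1)$ elements. Here $a$ has only two non-zero entries.

**A Large Bucket Is Enough.** Whenever that bucket is large, the fourth moment also gives (1.1). So nothing is lost by dropping the Berry–Esseen theorem.

Let $\sigma>1$, and let $W$ be a set of at least $8K$ nodes on which the $|a_w|$ are positive and within a factor $2$ of each other. Suppose that $\sum_{w\in W}a_w^2\ge\|a\|_2^2/(2\log_2\sigma)$. Put $S_W:=\sum_{w\in W}a_wY_w$ and $s^2:=\mathbb ES_W^2$. As in (3.1),
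$$\mathbb ES_W^4\le(3+4K/|W|)s^4\le3.5s^4 .$$
Given the loads outside $W$, we have $S=S_W+c$ for a constant $c$. The Minkowski and Cauchy–Schwarz inequalities give
$$\mathbb E(S_W+c)^4\le\big(3.5^{1/4}s+|c|\big)^4\le\big(1+\sqrt{3.5}\big)^2(s^2+c^2)^2 .$$
Theorem A.2 with $\eta=1/4$ now yields $\mathbb P[|S|\ge s/2]\ge\frac9{16}(1+\sqrt{3.5})^{-2}>\frac1{15}$. Lemma 3.1 with $r=\sqrt{48\log n}$ turns this into (1.1).

## A Concentration Tools

**Theorem A.1 (Azuma [1]).** *Let $T_0,\dots,T_m$ be a martingale with $|T_j-T_{j-1}|\le|c_j|$, where the $c_j$ are constants with $\sum_jc_j^2\le1$. Then $\mathbb P[|T_m-T_0|\ge r]\le2e^{-r^2/2}$ for all $r>0$.*

**Theorem A.2 (Paley–Zygmund [9]).** *If $T\ge0$, $0<\mathbb ET^2<\infty$ and $0<\eta<1$, then $\mathbb P[T\ge\eta\,\mathbb ET]\ge(1-\eta)^2(\mathbb ET)^2/\mathbb ET^2$.*

*Proof.* By Cauchy–Schwarz, $(1-\eta)\mathbb ET\le\mathbb E[T\mathbf 1_{T\ge\eta\mathbb ET}]\le\big(\mathbb ET^2\cdot\mathbb P[T\ge\eta\,\mathbb ET]\big)^{1/2}$. ∎

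## References

1. K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19, 1967.
2. P. Berenbrink, R. Elsässer, T. Friedetzky, H. Hosseinpour, D. Kaaser, P. Kling and T. Sauerwald. (Almost) perfect discrete iterative load balancing. arXiv:2510.15473.
3. L. Cai and T. Sauerwald. Randomized load balancing on networks with stochastic inputs. *ICALP 2017*, LIPIcs 80, 139:1–139:14. Statements and numbering refer to the arXiv version of March 2017.
4. D. Elboim, Y. Peres and R. Peretz. The edge-averaging process on graphs with random initial opinions. arXiv:2504.19942.
5. L. Lovász and M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. *FOCS 1990*.
6. R. Montenegro. The simple random walk and max-degree walk on a directed graph. arXiv:math/0609303.
7. B. Morris and Y. Peres. Evolving sets, mixing and heat kernel bounds. arXiv:math/0305349.
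8. A. Nedić, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. arXiv:0711.4179.
9. R. E. A. C. Paley and A. Zygmund. On some series of functions (3). *Proc. Cambridge Philos. Soc.* 28, 1932.
10. Y. Rabani, A. Sinclair and R. Wanka. Local divergence of Markov chains and the analysis of iterative load-balancing schemes. *FOCS 1998*.
11. T. Sauerwald and H. Sun. Tight bounds for randomized load balancing on arbitrary network topologies. *FOCS 2012*; arXiv:1201.2715.
12. T. Sauerwald and L. Zanetti. Random walks on dynamic graphs: mixing times, hitting times, and return probabilities. arXiv:1903.01342.
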